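# Subspace Identification without Invertible Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed that $n_s+1$ domains identify the $n_s$ domain-specific latent variables of a nonlinear generative model, provided that the mixing function is invertible. We remove the invertibility assumption. If an observation has at most $K\ge2$ latent preimages, then $K(n_s+1)+1$ domains generically identify the joint law of the observation and the domain-specific variables, up to a relabeling of these variables. The guarantee covers every matching model with the smallest mean number of preimages. The mixing function and the latent densities are nonparametric, and the latent variables may be dependent. For invertible mixing, our theorem contains that of Li et al. We also show that fewer than $K(n_s+1)$ domains generically fail, and that exactly $K(n_s+1)$ can fail. As an application, classes with their own generators and fully overlapping supports are identified in every domain, up to one permutation, without labels.

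## 1 Introduction

In multi-source domain adaptation, one observes data $x$ from domains $u=0,\dots,m$ and wants to transfer knowledge between them. A common model writes $x=g(z_s,z_c)$, where the domain acts only through $z_s\in\mathbb R^{n_s}$. The basic question is whether the observed distributions determine $z_s$.

Kong et al. [2] identified the components of $z_s$ from $2n_s+1$ domains. Li et al. [1, Theorem 1] showed that $n_s+1$ domains suffice to recover $z_s$ as a function of its estimate, which they called subspace identification. Later work weakened the independence assumptions and allowed richer latent structure [3–6].

All these results assume that $g$ is injective. This excludes generators that fold the latent space, and classes that can produce the same observation from different styles. Two kinds of results go beyond it. First, piecewise-affine generators can be treated when the prior is a Gaussian mixture [7, 8]. Second, noisy generators can be treated when the observation splits into three conditionally independent, or nearly independent, measurements [9, 10]. Neither covers a single measurement with nonparametric mixing and nonparametric latent densities. Appendix B discusses related work further.

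This paper treats that setting for finite-to-one mixing. The usual proof differentiates $g^{-1}\circ\hat g$, which no longer exists. Instead, we observe that the likelihood ratios of $x$ lie on a secant plane of the surface traced by the likelihood ratios of $z_s$. We recover first the plane and then its vertices, although the surface is unknown. Theorem 1 gives the identification result, Theorem 2 shows that its assumptions are generic with $K(n_s+1)+1$ domains, and Theorem 3 gives the lower bounds. The results concern population distributions, and we report no experiments.

## 2 Data Generation with Many-to-One Mixing

### 2.1 Data Generation Process

Write $d=n_s\ge1$ and $n=d+n_c$, with $n_c\ge1$. Smooth means $C^\infty$. The latent space is $\mathcal Z=\mathcal Z_s\times\mathcal Z_c$, where $\mathcal Z_s\subseteq\mathbb R^d$ and $\mathcal Z_c\subseteq\mathbb R^{n_c}$ are open and need not be connected. In domain $u$, the latent density is

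$$p_u(s,c)=p_0(s,c)\,r_u(s),\qquad r_0=1, \tag{1}$$

with $p_0$ and $r_u$ smooth and positive. Thus only the conditional law of $z_c$ given $z_s$ must be invariant. The model of [1, Theorem 1], under its assumptions A1 (smooth positive density) and A2 (conditionally independent components), is a special case. Put $r=(r_1,\dots,r_m)$.

The observation is $x=g(z)$. It lies in an $n$-dimensional manifold $\mathcal X$, on which we compute in charts. We require that $g$ be *finitely branched*. This means that there is an open set $\mathcal X_g\subseteq\mathcal X$ such that:

- $g^{-1}(\mathcal X_g)$ has full measure in $\mathcal Z$;
- each $x\in\mathcal X_g$ has a neighborhood $V$ whose preimage is a disjoint union of $k(x)$ open sets, with $1\le k(x)<\infty$, each mapped diffeomorphically onto $V$.

Examples are diffeomorphisms, proper smooth maps with almost everywhere nonsingular Jacobian, and piecewise-affine maps with finitely many invertible polyhedral pieces.

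### 2.2 Likelihood Ratios and the Identification Target

Let $f_b=(s_b,c_b):V\to\mathcal Z$, for $b=1,\dots,k$, be the local inverses of $g$, which we call its *branches*. Define

$$w_b=p_0(f_b)\,|\det Df_b|,\qquad \pi_b=\frac{w_b}{w_1+\dots+w_k}.$$

The observed densities are $P_u=\sum_b w_b\,r_u(s_b)$. We collect the posterior of $z_s$ in domain $0$ into the map

$$\theta=(s_1,\dots,s_k,\pi_2,\dots,\pi_k):V\to\mathbb R^N,\qquad N=k(d+1)-1.$$

The observed likelihood ratios $R_u=P_u/P_0$ then satisfy

$$R(x)=F(\theta(x)),\qquad F(\theta):=\sum_{b=1}^k\pi_b\,r(s_b), \tag{2}$$

where $R=(R_1,\dots,R_m)$ and $\pi_1=1-\sum_{b\ge2}\pi_b$. The posterior of $z_s$ in domain $u$ is

$$\sum_{b=1}^k\frac{\pi_b(x)\,r_u(s_b(x))}{R_u(x)}\,\delta_{s_b(x)}. \tag{3}$$

An estimated model has the same form and the same dimensions, and its objects carry hats. We use three terms for it.

- It is *matching* if $\hat x$ and $x$ have the same law in every domain.
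- It is *parsimonious* if it is matching and $\mathbb E\,\hat k(x)\le\mathbb E\,k(x)$ in domain $0$.
- It *identifies* $z_s$ if there is one measurable map $h$ such that

$$(x,z_s)\overset{\rm law}{=}(\hat x,h(\hat z_s))\quad\text{in every domain.} \tag{4}$$

When $g$ and $\hat g$ are invertible, parsimony is automatic and (4) says that $z_s=h(\hat z_s)$, as in [1]. In general, $x$ does not determine $z_s$. Then (4) says that the whole posterior of $z_s$ is recovered, together with its distribution in each domain.

## 3 Subspace Identifiability under Many-to-One Mixing

For a tuple $(s_1,\dots,s_k)$, define two subspaces of $\mathbb R^m$:

$$L=\operatorname{span}\{r(s_b)-r(s_1):b\ge2\},\qquad T=L+\sum_b\operatorname{range}Dr(s_b).$$

Call the tuple *regular* if:

1. $\dim T=N$;
2. when $k\ge2$, for every $b$ and every $v\ne0$ there is a $v'$ with $D^2r(s_b)[v,v']\notin T$.

The first is a linear independence condition and the second is a curvature condition. Regular tuples form an open set. Below, the *$j$-jet* of a map at a point is its Taylor polynomial of degree $j$.

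**Theorem 1 (Subspace Identification of $z_s$).** For each $(n,d,m,k)$ there are an integer $j$ and a closed semialgebraic set $\Sigma_k$ of $j$-jets of maps $\mathbb R^n\to\mathbb R^N$, with empty interior and containing no jet of a submersion, for which the following holds. Let the data follow Section 2.1, with at most $K$ branches, and assume:

- **B1 (Sufficient variability).** The tuple $(s_1(x),\dots,s_k(x))$ is regular for a dense set of $x\in\mathcal X_g$.
- **B2 (Nondegenerate branches).** For a dense set of $x\in\mathcal X_g$, the $j$-jet of $\theta$ at $x$ is outside $\Sigma_{k(x)}$, in some chart and some ordering of the branches. In particular, it suffices that $D\theta(x)$ be onto.

Then:

**(a)** Every matching model has $\hat k(x)\ge k(x)$ almost surely.

**(b)** Every parsimonious model has $\hat k(x)=k(x)$ almost surely, and $(x,r(z_s))\overset{\rm law}{=}(\hat x,\hat r(\hat z_s))$ in every domain.

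**(c)** If $r$ is injective, every parsimonious model identifies $z_s$. Injectivity of $r$ is not needed when $g$ and $\hat g$ are diffeomorphisms onto $\mathcal X$ and $\hat{\mathcal Z}_c$ is connected.

**Proof sketch.** Matching gives $F(\theta)=\hat F(\hat\theta)$. A dimension count shows that B2 lets us differentiate such identities in every direction of $\theta$, even when $n<N$. One differentiation gives $T=\hat T$. A second uses curvature to give $L=\hat L$, so the two secant planes agree. A third shows that the vertices are the only points of this plane that move in at most $d$ directions modulo the plane. Hence the vertices and their weights agree. The full proof is in Appendices A.1 and A.2.

Theorem 1 contains [1, Theorem 1]. If $g$ is invertible, then $\theta=s_1$ is a submersion, so B2 is automatic. The rows of $Dr$ are positive multiples of the score differences $\nabla_s\log p_u-\nabla_s\log p_0$. Thus B1 is the linear independence assumption A3 of [1], required only on a dense set. Connectedness is used implicitly in the last step of their proof.

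Part (a) shows that the parsimonious models are exactly the matching models that minimize $\mathbb E\,\hat k$, so the learner need not know $k(x)$. By symmetry, any matching model that itself satisfies B1 and B2 is parsimonious. Part (a) also shows that no invertible model with $n_s$ changing variables can match the data if $k\ge2$ somewhere. The theorem therefore cannot be obtained by reparametrizing the invertible case.

Neither B2 nor parsimony can simply be dropped. Let $z_s$ and $z_c$ be independent scalars, with $z_c$ symmetric, and let

$$x=(z_s+\operatorname{sign}z_c,\ |z_c|).$$

Here the two branches are tied by $s_2=s_1+2$. The invertible model whose changing variable is $x_1$ gives the same data, for any number of domains. Neither model identifies the changing variable of the other.

We next apply the theorem to adaptation. Let $\mathcal Z_s$ be a disjoint union of open sets $S_1,\dots,S_K$, and let the class $y$ be the index of the set containing $z_s$. Suppose that $g$ maps each $S_y\times\mathcal Z_c$ diffeomorphically onto a connected $\mathcal X$. Each class then has its own generator, and every class is possible at every $x$. Both $p(y\mid u)$ and $p(z_s\mid y,u)$ may vary with $u$.

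**Corollary 1.1 (Identification of the Target Joint Distribution).** Assume B1, B2 and injectivity of $r$. For every model of this form that matches the unlabeled data, there is one permutation $\sigma$ such that

$$\hat p(x,\sigma(y)\mid u)=p(x,y\mid u)\qquad\text{for all }x,y,u.$$

If the model also matches $p(y\mid x,u=0)$, and these $K$ functions of $x$ are distinct, then $\sigma$ is the identity.

The proof is in Appendix A.3.

## 4 The Number of Domains

We first show that the assumptions hold after a generic perturbation of any model with enough domains. A *Gaussian tilt* multiplies each $p_u$ by $\exp(-t_u|s|^2+e_u\cdot s)$, with $t_u>0$ and $e_u\in\mathbb R^d$, and renormalizes. It preserves the form (1), conditional independence and Gaussianity.

Let $\operatorname{Diff}(\mathcal Z)$ carry the Whitney $C^\infty$ topology. It is a Baire space [17, Chapter 2], so its residual subsets are dense. Replacing $g$ by $g\circ\psi^{-1}$, for $\psi\in\operatorname{Diff}(\mathcal Z)$, leaves $k(x)$ unchanged.

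**Theorem 2 (Sufficiency).** Take any model of Section 2.1 with at most $K\ge2$ branches and at least $K(n_s+1)+1$ domains. For Lebesgue-almost every Gaussian tilt, $r$ is injective, and $g\circ\psi^{-1}$ satisfies B1 and B2 for a residual set of $\psi\in\operatorname{Diff}(\mathcal Z)$.

**Proof sketch.** Regularity of a fixed tuple is a rank condition that is analytic in the tilt. We verify it for tilts that concentrate different domains at different points of the tuple. We then show that $\psi$ moves the jet of $\theta$ in every direction. See Appendix A.4.

**Theorem 3 (Necessity).**

**(a)** Suppose that $g$ has $k$ branches near $x_0$ and that there are fewer than $k(n_s+1)$ domains. Suppose also that the vectors $r(s_b(x_0))$ are distinct and that $DF$ has constant rank near $\theta(x_0)$. Then some matching model with $\hat k(\cdot)=k(\cdot)$ fails to identify $z_s$.

**(b)** If in addition $n\ge k(n_s+1)$ and $D\theta(x_0)$ is onto, this model can be chosen with the true latent densities.

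**(c)** For every $k\ge2$ and $n_s\ge1$, there are two matching models with $k$ branches everywhere and exactly $k(n_s+1)$ domains, neither of which identifies the changing variables of the other. Both have injective $r$, surjective $D\theta$, and $\dim T=N$ everywhere.

**Proof sketch.** In (a) and (b), the level sets of $F$ have positive dimension, and we move $\theta$ along them. In (c), we split the vertices of a simplex into $k$ faces in two ways. See Appendix A.5.

If $r$ is not constant on any open set, the conditions at $x_0$ in (a) hold on an open dense set of values of $\theta$. By Lemma 3 below, they then hold for generic $\psi$, as does the surjectivity in (b) when $n\ge k(n_s+1)$. Part (b) shows that, in this range, even knowing the latent densities does not remove the obstruction.

## 5 Conclusion

Subspace identification extends to finite-to-one mixing. Each preimage costs $n_s+1$ domains, and one further domain supplies the curvature that separates the preimages.

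**Limitations.** The results assume exact matching and known dimensions, and they do not identify $z_c$. At exactly $K(n_s+1)$ domains we give a counterexample but do not settle the generic case. When $n<N$, the set $\Sigma_k$ is defined by quantifier elimination and is not practical to compute. When $n\ge N$, the rank condition in B2 suffices.

## Appendix A. Proofs of the Identification Results

### A.1 Differentiating in Every Direction

Call a map $E(\theta,\eta)$, from an open subset of $\mathbb R^N\times\mathbb R^q$ to $\mathbb R^l$, *low-order* if its components are integer polynomials in smooth functions $\phi_1,\dots,\phi_\nu$, each depending on at most $d$ coordinates. Coordinates and constants are allowed among these functions. The *format* of $E$ consists of the dimensions, the polynomials, and the coordinates used by each $\phi_i$. It does not include the functions $\phi_i$ themselves.

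**Lemma 1.** Let $d<n$ and fix a format. For every sufficiently large $j$, there is a closed semialgebraic set $\Sigma$ of $j$-jets, with empty interior and containing no jet of a submersion, that has the following property.

Let $\theta$ and $\eta$ be smooth on a nonempty open set $V\subseteq\mathbb R^n$, and let all $j$-jets of $\theta$ avoid $\Sigma$. If $E$ has the given format and $E(\theta(x),\eta(x))=0$ on $V$, then

$$\operatorname{range}\partial_\theta E\subseteq\operatorname{range}\partial_\eta E \tag{5}$$

at $(\theta(x),\eta(x))$, for all $x$ in some nonempty open subset of $V$.

*Proof.* We use three standard facts about semialgebraic sets [16].

- Their projections are semialgebraic.
- The closure of such a set with empty interior is semialgebraic and has empty interior.
- If the projection of such a set has interior, the projection has a $C^1$ section over some nonempty open set.

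**Step 1: the exceptional set.** Let $\mathcal A=\mathbb R[x_1,\dots,x_n]/(x_1,\dots,x_n)^{j+1}$, so that $j$-jets are elements of $\mathcal A^N$. For a list $\phi$ of polynomials of degree at most $j+1$, let $E_\phi$ be the map of the given format built from them.

Let $\Sigma^0$ consist of those $\theta\in\mathcal A^N$ for which there exist $\phi$, $\eta\in\mathcal A^q$ and a row vector $\lambda\in\mathcal A^l$ with

$$E_\phi(\theta,\eta)=0,\qquad \lambda\,\partial_\eta E_\phi(\theta,\eta)=0,\qquad \big(\lambda\,\partial_\theta E_\phi(\theta,\eta)\big)(0)\ne0. \tag{6}$$

All products are taken in $\mathcal A$. The set $\Sigma^0$ is semialgebraic. Let $\Sigma$ be its closure.

Differentiate the first equation of (6) in $x$ at $0$, and multiply by $\lambda(0)$. This gives $(\lambda\,\partial_\theta E_\phi)(0)\,D\theta(0)=0$, so $D\theta(0)$ is not onto. Failure to be onto is a closed condition, so $\Sigma$ contains no jet of a submersion.

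**Step 2: the interior is empty.** Suppose that $\Sigma^0$ has interior. On some open set of $\theta$, choose $(\phi,\eta,\lambda)$ satisfying (6) as a $C^1$ function of $\theta$. At a fixed $\theta$, differentiate $E_\phi(\theta,\eta)=0$ in an arbitrary direction $\dot\theta\in\mathcal A^N$:

$$\partial_\theta E_\phi\,\dot\theta+\partial_\eta E_\phi\,\dot\eta+\Lambda(\dot\phi)=0.$$

Here $\Lambda$ is the derivative with respect to the coefficients of $\phi$, a fixed real-linear map. Multiplying by $\lambda$ gives

$$(\lambda\,\partial_\theta E_\phi)\,\dot\theta=-\lambda\,\Lambda(\dot\phi).$$

One entry of $\lambda\,\partial_\theta E_\phi$ has a nonzero constant term and is therefore a unit of $\mathcal A$. So the left side ranges over all of $\mathcal A$, which has dimension $\binom{n+j}{n}$. The right side lies in a subspace of dimension at most $\nu\binom{d+j+1}{d}$. Since $d<n$, this is impossible for large $j$. Hence $\Sigma^0$, and with it $\Sigma$, has empty interior.

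**Step 3: the inclusion.** Shrink $V$ so that $\partial_\eta E(\theta(x),\eta(x))$ has constant rank. Suppose that (5) fails at some $x_0\in V$. By constant rank, there is a smooth row vector $\lambda(x)$ near $x_0$ with $\lambda\,\partial_\eta E=0$ identically and $\lambda\,\partial_\theta E\ne0$ at $x_0$.

Replace each $\phi_i$ by its Taylor polynomial of degree $j+1$ at $(\theta(x_0),\eta(x_0))$. This preserves the $j$-jets of $E$ and of its first derivatives along $(\theta,\eta)$. The jets of $\theta,\eta,\lambda$ at $x_0$ therefore satisfy (6). Thus the jet of $\theta$ lies in $\Sigma$, a contradiction. ∎

### A.2 Proof of Subspace Identification

We apply Lemma 1 to the systems (7), (8) and (9) below, with $\hat k\le k$. They have finitely many formats, determined by $(d,m,k)$. Choose one $j$ large enough for all of them, and let $\Sigma_k$ be the union of their exceptional sets.

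Fix a matching model. The open set $\mathcal X_*=\mathcal X_g\cap\mathcal X_{\hat g}$ has probability one in every domain. The observed densities of the two models are continuous on it, so they agree at every point.

Let $V\subseteq\mathcal X_*$ be any nonempty open set. By B1 and B2, we may shrink $V$ so that both sets of branches are defined on it, the true tuples are regular, and the jets of $\theta$ avoid $\Sigma_k$. Each use of Lemma 1 shrinks $V$ again. Since the initial $V$ is arbitrary, our conclusions hold on a dense subset of $\mathcal X_*$.

**Step 1: the tangent spaces agree.** Suppose that $\hat k\le k$ on $V$. By (2),

$$F(\theta)-\hat F(\hat\theta)=0. \tag{7}$$

This is a low-order system with $\eta=\hat\theta$. Since all weights are positive, $\operatorname{range}DF=T$ and $\operatorname{range}D\hat F=\hat T$. Lemma 1 gives $T\subseteq\hat T$, and hence

$$k(d+1)-1=\dim T\le\dim\hat T\le\hat k(d+1)-1.$$

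Thus $\hat k=k$, $\hat T=T$, and $D\hat F$ is injective.

Both branch counts are locally constant, so $\hat k\ge k$ throughout $\mathcal X_*$. This proves (a). From now on assume parsimony. Since $P_0>0$ on $\mathcal X_*$, it forces $\hat k=k$ there. If $k=1$, then (7) already says $r(s_1)=\hat r(\hat s_1)$. Steps 2 and 3 treat $k\ge2$.

**Step 2: the secant planes agree.** Let $\hat M$ be the matrix with columns $\hat r(\hat s_a)-\hat r(\hat s_1)$, for $a\ge2$, and $\partial_i\hat r(\hat s_a)$, for all $a$ and $i$. It depends only on $\hat{\mathbf s}=(\hat s_1,\dots,\hat s_k)$, and its columns form a basis of $T$. So there are smooth matrices $A_b(x)$ with

$$F(\theta)-\hat F(\hat\theta)=0,\qquad Dr(s_b)-\hat M A_b=0\quad(b=1,\dots,k). \tag{8}$$

Apply Lemma 1 with $\eta=(\hat\theta,A_1,\dots,A_k)$. At each point of the smaller set, every variation $\delta\theta$ admits variations $\delta\hat\theta$ and $\delta A_b$ such that

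$$DF\,\delta\theta=D\hat F\,\delta\hat\theta,\qquad D^2r(s_b)[\delta s_b,\cdot\,]=D\hat M[\delta\hat{\mathbf s}]\,A_b+\hat M\,\delta A_b.$$

Take $\ell\in\hat L\subseteq T$, and choose $\delta\theta$ with $DF\,\delta\theta=\ell$. The space $\hat L$ is the image under $D\hat F$ of the variations that change only the weights. Since $D\hat F$ is injective, $\delta\hat{\mathbf s}=0$.

It follows that $D^2r(s_b)[\delta s_b,\cdot\,]$ takes values in $T$. The curvature condition gives $\delta s_b=0$ for every $b$, so $\ell\in L$. Both $L$ and $\hat L$ have dimension $k-1$, and therefore $L=\hat L$. The affine hulls of $\{r(s_b)\}$ and $\{\hat r(\hat s_a)\}$ both contain $R(x)$, so they coincide.

**Step 3: the vertices agree.** Fix $a$. The points $r(s_b)$ are affinely independent, so there are smooth functions $\beta_b(x)$ with

$$\sum_b\beta_b\,r(s_b)-\hat r(\hat s_a)=0,\qquad\text{where }\beta_1:=1-\sum_{b\ge2}\beta_b. \tag{9}$$

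Lemma 1, with $\eta=(\hat s_a,\beta_2,\dots,\beta_k)$, gives

$$\sum_{b:\,\beta_b\ne0}\operatorname{range}Dr(s_b)\ \subseteq\ L+\operatorname{range}D\hat r(\hat s_a).$$

Modulo $L$, the left side has dimension $d\cdot\#\{b:\beta_b\ne0\}$, because $\dim T=N$. The right side has dimension at most $d$ modulo $L$. So exactly one $\beta_b$ is nonzero, and it equals $1$.

Repeat this for every $a$. The points $\hat r(\hat s_a)$ are distinct, because $\dim\hat L=k-1$. They are therefore a permutation of the points $r(s_b)$. The corresponding weights agree, since $R(x)$ has unique barycentric coordinates.

**Step 4: conclusion.** We have shown that

$$\sum_b\pi_b(x)\,\delta_{r(s_b(x))}=\sum_a\hat\pi_a(x)\,\delta_{\hat r(\hat s_a(x))} \tag{10}$$

on a dense subset of $\mathcal X_*$. Both sides are weakly continuous in $x$, so (10) holds on all of $\mathcal X_*$. This is equality of the posteriors of $r(z_s)$ and $\hat r(\hat z_s)$ in domain $0$. By (3), the posteriors in domain $u$ arise by reweighting both sides by the $u$-th coordinate and normalizing. This proves (b).

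Suppose that $r$ is injective. It is continuous on a $\sigma$-compact set, so its image and its inverse are Borel. Set $h=r^{-1}\circ\hat r$ where this is defined, and let $h$ be constant elsewhere. Then (b) gives (4).

Finally, let $g$ and $\hat g$ be diffeomorphisms onto $\mathcal X$, and let $H$ be the $s$-component of $g^{-1}\circ\hat g$. Then $r(H(\hat s,\hat c))=\hat r(\hat s)$, so $Dr\cdot\partial_{\hat c}H=0$. By B1, $\partial_{\hat c}H$ vanishes on a dense set, and hence everywhere. If $\hat{\mathcal Z}_c$ is connected, $H$ depends only on $\hat s$. This last argument is that of [1], and it completes (c). ∎

### A.3 Proof of Corollary 1.1

Both models have $K$ globally defined branches, indexed by the classes. Hence (10) holds on all of $\mathcal X$. Its atoms are distinct because $r$ is injective. At each $x$ there is thus a unique permutation $\sigma_x$ with

$$\hat r(\hat s_{\sigma_x(y)})=r(s_y),\qquad \hat\pi_{\sigma_x(y)}=\pi_y.$$

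By continuity, $\sigma_x$ is locally constant. Since $\mathcal X$ is connected, it is a constant $\sigma$. The first claim follows from $p(x,y\mid u)=P_0\,\pi_y\,r_u(s_y)$.

If the labels in domain $0$ also match, then $\pi_{\sigma(y)}=\hat\pi_{\sigma(y)}=\pi_y$ as functions of $x$. Distinctness gives $\sigma(y)=y$. ∎

### A.4 Proof of Sufficiency

**Lemma 2.** Let $K\ge2$ and $m\ge K(d+1)$. For almost every Gaussian tilt, $r$ is injective and the regular $k$-tuples are dense for every $k\le K$.

*Proof.* In this proof $r_u$ denotes the ratio before tilting. Put

$$\Phi_u(s)=r_u(s)\exp(-t_u|s|^2+e_u\cdot s),\qquad u=0,\dots,m.$$

The vector $(1,r)$ after tilting equals $\Phi$, up to a positive scalar function and a constant positive diagonal matrix.

*Injectivity.* For $s\ne s'$ and $u=1,\dots,m$, let

$$G_u=\log\frac{\Phi_u(s)}{\Phi_0(s)}-\log\frac{\Phi_u(s')}{\Phi_0(s')}.$$

For $u\ge1$, only $G_u$ depends on $e_u$, and $\partial G_u/\partial e_u=s-s'\ne0$. So $G$ is a submersion as a function of $s$, $s'$ and the tilt. If the tilt has $Q$ parameters, the zero set of $G$ is a manifold of dimension $Q+2d-m<Q$. Its projection to the parameter space has measure zero.

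*Regularity.* Fix distinct points $s_1,\dots,s_k$. Let $M$ be the matrix with columns $\Phi(s_a)$ and $\partial_i\Phi(s_a)$, and let $\epsilon_1,\dots,\epsilon_d$ be the standard basis of $\mathbb R^d$. The tuple is regular after tilting if, for every $b$, the linear map

$$(v,\alpha_1,\dots,\alpha_d)\longmapsto\big(D^2\Phi(s_b)[v,\epsilon_i]+M\alpha_i\big)_{i=1}^d \tag{11}$$

is injective. This is immediate when $\Phi=(1,r)$. By the product rule, injectivity of (11) is unaffected by multiplying $\Phi$ by a positive function. It is also unaffected by rescaling the coordinates of $\Phi$.

The entries of (11) are analytic in the tilt. If one tilt makes it injective, almost every tilt does. We construct such a tilt for a fixed $b$.

Assign $d+1$ domains to each $a\ne b$ and $d+2$ domains to $b$. Discard the remaining rows. For a domain $u$ assigned to $a$, choose the tilt and rescale so that

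$$t_u=t,\qquad \Phi_u(s_a)=1,\qquad \nabla\Phi_u(s_a)=\gamma_u.$$

In each group, let $\gamma_u$ run through $0,\rho\epsilon_1,\dots,\rho\epsilon_d$, where $\rho>0$. The extra domain of group $b$ has $\gamma_u=-\rho\mathbf 1$.

Replace $D^2\Phi_u(s_b)$ by $D^2\Phi_u(s_b)+2t\,\Phi_u(s_b)I$ for all $u$. This is a column operation in (11). For $u$ in group $b$, the new Hessian is

$$\gamma_u\gamma_u^\top+H_u,\qquad H_u=D^2\log r_u(s_b).$$

Now let $t\to\infty$. In the rows of group $a$, all entries evaluated at points other than $s_a$ tend to zero exponentially. The other entries do not depend on $t$.

Consider a kernel vector of the limiting map. Sum the rows of group $b$ with coefficients $\lambda=(-(d+1),1,\dots,1)$. Since $\sum\lambda_u=0$ and $\sum\lambda_u\gamma_u=0$, we obtain

$$\Big(\rho^2(I+\mathbf 1\mathbf 1^\top)+\sum_u\lambda_uH_u\Big)v=0.$$

If $\rho$ was chosen large, then $v=0$. In every group the vectors $(1,\gamma_u)$ span $\mathbb R^{d+1}$, so all $\alpha_i$ vanish too. The limiting map is thus injective, and so is (11) for large $t$.

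Applying this to each $b$ and to a countable dense set of tuples proves the lemma. ∎

**Lemma 3.** Fix the latent densities, a point $x\in\mathcal X_g$, a chart, an ordering of the branches, and $j\ge0$. The map that sends $\psi\in\operatorname{Diff}(\mathcal Z)$ to the $j$-jet at $x$ of the posterior map $\theta$ of $g\circ\psi^{-1}$ is continuous and open.

*Proof.* The jet depends smoothly on finitely many derivatives of $\psi$ at $k$ fixed points, which gives continuity.

Fix $\psi$, and let $f_b$ now denote the branches of $g\circ\psi^{-1}$. Perturb $\psi$ to $(\mathrm{id}+\tau Y)\circ\psi$, where $Y=(Y^s,Y^c)$ is a compactly supported vector field. At $\tau=0$,

$$\partial_\tau s_b=Y^s\circ f_b,\qquad \partial_\tau w_b=\big(\operatorname{div}(p_0Y)\circ f_b\big)\,|\det Df_b|.$$

Near each of the distinct points $f_b(x)$, we can prescribe $Y^s$ and $\operatorname{div}(p_0Y)$ independently. To do so, choose $Y^s$ and solve for the first component of $Y^c$ by integrating in $c_1$.

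Thus all variations of the jets of $(s_b,w_b)_{b\le k}$ occur. The normalization $w\mapsto\pi$ is a submersion, so all variations of the jet of $\theta$ occur as well. Finitely many fields $Y$ therefore give a continuous family through $\psi$ on which the jet map is a submersion at $\psi$. This proves openness. ∎

*Proof of Theorem 2.* Fix a tilt as in Lemma 2. The jets that lie in $\Sigma_k$, or whose tuple is not regular, form a closed nowhere dense set. By Lemma 3, for each fixed $x$ the set of $\psi$ producing such a jet is closed and nowhere dense. Remove these sets for a countable dense set of $x\in\mathcal X_g$. The remaining $\psi$ form a residual set and satisfy B1 and B2. ∎

### A.5 Proof of Necessity

**Lemma 4.** Suppose that (4) holds, that both models have $k$ branches on $V$, and that the points $s_b(x)$ are distinct. Then for almost every $x\in V$ there is a permutation $\sigma$ with

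$$h(\hat s_a)=s_{\sigma(a)},\qquad\hat\pi_a=\pi_{\sigma(a)},\qquad\hat r(\hat s_a)=r(s_{\sigma(a)}).$$

*Proof.* By (3) and (4), for almost every $x$ and every $u$,

$$\sum_a\hat\pi_a\,\hat r_u(\hat s_a)\,\delta_{h(\hat s_a)}=\sum_b\pi_b\,r_u(s_b)\,\delta_{s_b}.$$

The right side has $k$ distinct atoms, which determines $\sigma$. Compare the masses, first for $u=0$ and then for the other domains. ∎

*Proof of Theorem 3(a).* Here $m<N$. By constant rank, there is a smooth nonvanishing vector field $W$ near $\theta(x_0)$ with $DF\,W=0$. Take a neighborhood $V$ of $x_0$ so small that $W$ is defined near $\theta(V)$ and the sets $r(s_b(V))$ are disjoint. Let $\chi$ be a bump function with compact support $B\subset V$ and $\chi(x_0)=1$.

Define $\hat\theta(x)$ by flowing from $\theta(x)$ along $W$ for time $\tau\chi(x)$. For small $\tau>0$, we have $F(\hat\theta)=F(\theta)$ and $\hat\theta(x_0)\ne\theta(x_0)$. The map $\hat f_b=(\hat s_b,c_b)$ is $C^1$-close to $f_b$ and equals it outside $B$. It is therefore a diffeomorphism of $V$ onto $f_b(V)$. On $f_b(V)$, set

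$$\hat g=\hat f_b^{-1},\qquad \hat p_0\circ\hat f_b=\frac{\hat\pi_bP_0}{|\det D\hat f_b|}.$$

Leave the model unchanged elsewhere, and put $\hat r=r$. Then $\hat P_0=P_0$ and $\hat R=R$. So each $\hat p_0r_u$ integrates to one, and we have a matching model with the same branch counts.

Suppose that (4) holds. Since $\hat s_b(V)=s_b(V)$ and the sets $r(s_b(V))$ are disjoint, the permutation in Lemma 4 is the identity. Hence

$$h(\hat s_b)=s_b\quad\text{and}\quad\hat\pi_b=\pi_b\qquad\text{almost everywhere on }V.$$

In particular, $h(s_b(x))=s_b(x)$ for almost every $x\in V\setminus B$.

For each $s\in s_b(V)$, the slice $\{c:(s,c)\in f_b(V)\}$ is a nonempty open subset of $\mathbb R^{n_c}$, so it is not compact. It therefore has a nonempty open part outside the slice of $f_b(B)$. By Fubini's theorem, $h$ is the identity almost everywhere on $s_b(V)$. Since $\hat s_b$ is a submersion, it follows that $\hat s_b=h(\hat s_b)=s_b$ almost everywhere. By continuity $\hat\theta=\theta$, a contradiction.

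*Proof of (b).* We use a measure-preserving flow, in the spirit of [12]. The map $R=F\circ\theta$ has constant rank near $x_0$, and this rank is at most $m\le n-2$. Since $m<N$, the kernel of $DR(x_0)$ strictly contains that of $D\theta(x_0)$. We can thus choose coordinates on a small $V$ in which $R$ does not depend on $x_1$ or $x_2$, while $\partial_1\theta(x_0)\ne0$.

Let $\chi$ have compact support $B\subset V$ and equal $x_2$ near $x_0$. The flow $\varphi_\tau$ of the vector field

$$P_0^{-1}\,(\partial_2\chi,\,-\partial_1\chi,\,0,\dots,0)$$

preserves both the measure $P_0\,dx$ and the map $R$. It therefore preserves every observed distribution.

Keep the latent densities and set $\hat g=\varphi_{-\tau}\circ g$. This model matches, has branches $f_b\circ\varphi_\tau$, and has $\hat\theta=\theta\circ\varphi_\tau\ne\theta$ for small $\tau>0$. Its branches have images $f_b(V)$ and equal $f_b$ outside $B$. The last two paragraphs of the proof of (a) now apply.

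*Proof of (c).* Let $n=m+1=k(d+1)$ and $\mathcal X=(0,\infty)^n$. Let

$$A=\frac{I+\mathbf 1\mathbf 1^\top}{n+1},$$

with rows indexed by the domains. This matrix is positive and invertible, and its rows sum to one.

Partition the $n$ coordinates into blocks $I_1,\dots,I_k$ of size $d+1$. Let $\mathcal Z_s$ be the union of the corresponding open faces of the standard simplex, identified with disjoint open subsets of $\mathbb R^d$. Let $c=(t,x')\in(0,\infty)\times(0,\infty)^{n-d-1}$. For $s$ in face $b$, let $g(s,c)$ equal $ts$ on the block $I_b$ and $x'$ on the other coordinates. Set

$$p_u(s,c)=(As)_u\;t^{d+1}e^{-t-|x'|_1}.$$

Each face gives one branch over all of $\mathcal X$, on which $g$ has Jacobian $t^d$. Summing over the branches gives

$$P_u(x)=(Ax)_u\,e^{-|x|_1}.$$

This is a probability density, and it does not depend on the partition.

The map $s\mapsto\big((As)_u/(As)_0\big)_{u=1}^m$ is injective on the whole closed simplex, so $r$ is injective. The map $R$ has rank $n-1=N$ everywhere. By (2), both $D\theta$ and $DF$ have rank $N$.

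Now take two different partitions. Each has a block that the other lacks. The values of $r$ on the corresponding open face are not values of the other model's ratio map. By Lemma 4, (4) fails in both directions. ∎

## Appendix B. Related Works

### B.1 Domain Adaptation

The split into changing and invariant latent variables is used in [1, 2] to identify target distributions, and Ng et al. [6] refine it through the Markov blanket of the label. These works use source labels and invertible mixing. Classes can also be recovered from unlabeled domains [18, 19] when the class-conditional laws are invariant and an anchor condition holds. Corollary 1.1 allows the class-conditional laws to change and needs no anchors. In return, it needs class-specific generators satisfying B2, and more domains.

### B.2 Identification

The use of likelihood ratios between domains comes from nonlinear ICA with auxiliary variables [11]. Dependence within the changing block was already allowed in [3, 4], and dependence between the blocks is studied in [5]. We do not claim that relaxation as new for invertible mixing.

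The closest result on non-injective mixing is that of Wu [8], which goes beyond the weak injectivity of [7] and identifies posteriors without domain labels. It assumes piecewise-affine decoders and Gaussian mixture priors, and uses the boundaries between affine pieces. Its assumptions and ours are incomparable. The operator methods of [9, 10] permit continuous posteriors but need several measurements of each latent draw.

Several geometric ideas in our proof are classical. The identity $\operatorname{range}DF=T$ is Terracini's lemma. The curvature condition is a local form of the non-defectivity conditions in [13, 14], which give unique decompositions with respect to a *known* variety. Steps 2 and 3 of Appendix A.2 follow the theory of Gauss fibers and their foci, for which see [15]. Counting Taylor coefficients, as in Lemma 1, goes back to Hilbert's remarks on superpositions in his thirteenth problem. Our contribution is to combine these ideas when the variety is unknown and only an $n$-dimensional part of its secant variety is observed, and to derive the resulting upper and lower bounds on the number of domains.
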